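\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tPhi}{\tilde\Phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Kernelized Pairwise Learning\\
with Optimal $T^{3/4}$ Memory via Calibrated Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online pairwise learning, which includes AUC maximization and ranking, charges each new example against all earlier ones. A learner with limited memory must therefore summarize its history. For kernel models on non-iid streams of length $T$ in $\R^d$, the bound of AlQuabeh, de Vazelhes and Gu needs $\Omega(dT)$ random Fourier features to give $O(\sqrt T)$ regret, which costs as much as storing the stream. We give an online gradient method with $O(\sqrt T)$ expected regret that uses $O(\sqrt T\log T)$ features, for every smooth convex loss of score differences, every shift-invariant kernel and every dimension. For a class that includes the square and exponential losses, it stores only $\tilde O(T^{3/4})$ inputs and scalars. For the logistic loss its memory is also polynomially sublinear. The method corrects the gradient of one random example by $\tilde O(T^{1/4})$ moving averages. The exponent $3/4$ is optimal among all learners: for the Gaussian kernel and the square AUC loss, the dimension-free minimax regret with memory $m$ is $\sqrt T+T/m^{2/3}$, up to logarithmic factors.
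\end{abstract}

\section{Introduction}
Many learning tasks judge a model by how it compares two examples. AUC maximization and bipartite ranking are the standard cases. In their online versions, the loss in round $t$ is an average over the $t-1$ pairs that the new example forms with the past, so even one exact gradient depends on the whole history.

Online gradient descent (OGD) has been combined with two kinds of summary. The first is a buffer of $s$ past examples \cite{zhao,kar}. One example is enough to control the risk on iid data \cite{yang}, but the known bound on all-pairs regret contains the term $T/\sqrt s$ \cite{kar}. The second kind, available for the square loss, is the mean and covariance of the features \cite{gao}. With $\sqrt T$ random features, the covariance has $T$ entries. In both cases, regret $\sqrt T$ costs memory linear in $T$.

AlQuabeh, de Vazelhes and Gu \cite{aogd} proposed to combine a moving average with a random past example, in a space of $D$ random Fourier features. Their Theorem 1 states the regret bound
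\begin{equation}\label{eq:old}
GT\|w^*\|_1\epsilon+\frac{\|\bar w^*\|^2}{2\eta}+2\gamma G^2T,
\end{equation}
with failure probability $2^8(\sigma\,\mathrm{Diam}(\mathcal X)/\epsilon)\exp(-D\epsilon^2/(4d+8))$. Here $\|w^*\|_1$ is the $\ell_1$ norm of the kernel expansion coefficients of the best hypothesis. They announce that $O(\sqrt T\log T)$ features, and memory of the same order, suffice for the Gaussian kernel. At $\epsilon=T^{-1/2}$, however, the theorem is informative only for $D=\Omega(dT)$.

We show that the announced number of features is attainable in every dimension, that the announced memory is not, and that the correct memory exponent is $3/4$ (see Table~\ref{tab}). Our contributions are the following.
\begin{itemize}
\item For every smooth convex loss, we replace the approximation term in \eqref{eq:old}, which has order at least $GT\|w^*\|_1\sqrt{d/D}$, by $O(GBT\log T/D)$. Here $B$ bounds the RKHS norm of the comparator. The dimension, diameter and kernel width no longer appear.
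\item We introduce a gradient estimator that calibrates a buffer against moving averages. For the square and exponential losses, among others, it gives regret $O(\sqrt T+T\log T/m^{2/3})$ with $m$ stored inputs and scalars.
\item We prove that every learner with $m$ bits has regret $\Omega(\sqrt T+T/m^{2/3})$ for the Gaussian kernel and the square AUC loss, in the worst case over the dimension. The learner may be randomized and may use arbitrary scoring functions.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\hline
\textbf{Method} & \textbf{Loss} & \textbf{Features} & \textbf{Total time} & \textbf{Space}\\
\hline
Buffer \cite{kar} & convex & linear model & $\tilde O(dT^2)$ & $\tilde O(dT)$\\
Moments \cite{gao} on random features & square & $O(\sqrt T)$ & $O(T^2+dT^{3/2})$ & $O(T+d\sqrt T)$\\
Theorem 1 of \cite{aogd} & smooth convex & $\Omega(dT)$ & $\Omega(dT^2)$ & $\Omega(dT)$\\
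\hline
Corollary \ref{cor}(i) & smooth convex & $O(\sqrt T\log T)$ & $\tilde O(dT^{3/2})$ & $\tilde O(dT)$\\
Corollary \ref{cor}(ii) & square, exp. & $O(\sqrt T\log T)$ & $\tilde O(dT^{3/2})$ & $\tilde O(dT^{3/4})$\\
Any learner (Theorem \ref{th:lower}) & square & any & any & $\Omega(T^{3/4})$\\
\hline
\end{tabular}
\caption{Resources at which each guarantee gives $O(\sqrt T)$ regret. In our space bounds, the factor $d$ is the cost of writing down one vector of $\R^d$.}\label{tab}
\end{table}

Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 states the upper and lower bounds, Section 5 discusses earlier work, and Section 6 concludes. The longer proofs are in the appendix.

\section{Problem Setting}
Let $\mathcal X\subseteq\R^d$ and let $\mathcal Y$ be a fixed finite label set. The stream $z_t=(x_t,y_t)$, $t=1,\dots,T$, with $T\ge2$, is arbitrary but does not depend on the learner's random bits. Before seeing $z_t$, the learner commits to a scoring function $\hat f_{t-1}$. It then pays $L_t(\hat f_{t-1})$, where
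\[
L_t(f)=\frac1{t-1}\sum_{i<t}\phi_{y_t,y_i}\bigl(f(x_t)-f(x_i)\bigr).
\]
The square AUC loss, used in the experiments of \cite{aogd}, has $\mathcal Y=\{\pm1\}$ and $\phi_{y,y'}(u)=(1-yu)^2\mathbf 1[y\ne y']$. The exponential and logistic AUC losses replace $(1-yu)^2$ by $e^{-yu}$ and $\ln(1+e^{-yu})$.

Comparators lie in the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of a kernel $\mathcal G$ and have norm at most $B$. This matches \cite{aogd}, whose pairwise kernel $\ip{\mathcal G_{x_1}-\mathcal G_{x_2}}{\mathcal G_{x_1'}-\mathcal G_{x_2'}}$ generates exactly the hypotheses $f(x)-f(x')$ with $f\in\mathcal H$. Their $w^*$ corresponds to a function of norm at most $2\|w^*\|_1$.

We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $P[h]$ for the mean of $h$ under $P$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log T$.

\subsection{Assumptions}
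All score differences in the upper bounds lie in $\mathcal I=[-6B,6B]$, so the conditions on the loss are needed only there.

\begin{assumption}[Convexity, Lipschitz continuity and smoothness]\label{as:loss}
On $\mathcal I$, each $\phi=\phi_{y,y'}$ is convex, $|\phi'|\le G$, and $\phi'$ is $M$-Lipschitz. We enlarge $G$ if necessary so that $MB\le G$.
\end{assumption}

\begin{assumption}[Shift-invariant kernel]\label{as:kernel}
$\mathcal G(x,x')=\E_{\omega\sim\rho}\cos(\omega^\top(x-x'))$ for a probability measure $\rho$.
\end{assumption}

The last assumption is used only to reduce memory. All three losses above satisfy it.

\begin{assumption}[Curvature in the prediction]\label{as:curv}
Each $\phi_{y,y'}$ is either constant or $\mu$-strongly convex on $\mathcal I$, where $\mu>0$.
\end{assumption}

This concerns a function of one real variable. It does not make $L_t$ strongly convex on $\mathcal H$.

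\section{Methodology}
We start with an informal description. The gradient of $L_t$ is an average of feature vectors weighted by $h(x)=\phi'(f(x_t)-f(x))$. A buffer of size $s$ estimates it to accuracy $s^{-1/2}$. A moving average would give it exactly, if $h$ were known in advance. We therefore keep moving averages for about $r$ random weight functions, fit $h$ by a combination of them, and use the buffer only for the residual. The residual has size $r^{-1/2}$, so the error falls to $(rs)^{-1/2}$. The $D$ random features add an error $1/D$, and the memory is $rD+s$. The choice $D=r^2$, $s=r^3$ gives error $r^{-2}$ with memory $r^3$.

\paragraph{Features.}
Let $\psi_\omega(x)=(\cos\omega^\top x,\sin\omega^\top x)$. Following \cite{rr}, draw $\omega_1,\dots,\omega_D$ iid from $\rho$ and put
\[
\Phi(x)=D^{-1/2}(\psi_{\omega_j}(x))_{j\le D},\qquad f_w=\ip w\Phi,\qquad
\bar{\mathcal H}=\{f_w:w\in\R^{2D}\}.
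\]
Let $\tPhi=(1,\Phi)/\sqrt2$ and $J_t=\sqrt2\,[\Phi(x_t),\,-I]$. Then $\|\tPhi(x)\|=1$, $\|J_t\|\le2$, and $J_t\tPhi(x)=\Phi(x_t)-\Phi(x)$.

The weight functions are Fourier features of a second kernel,
\begin{equation}\label{eq:lift}
K(x,x')=\sum_{k\ge0}2^{-k-1}\ip{\tPhi(x)}{\tPhi(x')}^k=\ip{\Psi(x)}{\Psi(x')},
\qquad \Psi=\bigoplus_{k\ge0}2^{-(k+1)/2}\tPhi^{\otimes k}.
\end{equation}
To draw a frequency $\nu$, choose $k\ge0$ with probability $2^{-k-1}$ and add $k$ independent vectors. Each of them is $0$ with probability $1/2$, and otherwise is $\pm\omega_j$ with uniform sign and index. Multiplying characteristic functions gives $\E_\nu\cos(\nu^\top(x-x'))=K(x,x')$. From $r$ independent draws we form $\chi(x)=r^{-1/2}(\psi_{\nu_j}(x))_{j\le r}\in\R^{2r}$. The map $\Psi$ is used only in the analysis.

\paragraph{Summaries.}
Each label has its own counter, buffer of $s$ slots, and matrix $\bar Z\in\R^{(2D+1)\times2r}$. The $n$-th input $x$ with that label is inserted as follows.
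\begin{itemize}
\item Each slot is independently overwritten by $x$ with probability $1/n$, as in \cite{kar}.
\item Set $\bar Z\leftarrow(1-\frac1n)\bar Z+\frac1n\tPhi(x)\chi'^\top$. The vector $\chi'$ keeps each coordinate of $\chi(x)$ independently with probability $p_n=\min(1,s/n)$, divides it by $p_n$, and is zero elsewhere. This thinning only saves time.
\end{itemize}
Let $P$ be the empirical distribution of the inserted inputs and $\hat P$ that of the buffer. At any fixed time, the slots are iid with law $P$. We also maintain
\[
\hat Z=\hat P[\tPhi\chi^\top],\qquad \hat V=\hat P[\chi\chi^\top]+\lambda I .
\]
The value $r=0$ is allowed and means that only the buffer is kept.

\paragraph{Model.}
A rare frequency can carry a large coefficient, so the natural approximation of a comparator need not lie in a Euclidean ball of radius $O(B)$. We therefore use a dense part $w$ and a sparse part $b$, with
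\[
\mathcal W=\{w:\|w\|\le2B\},\qquad \mathcal B=\{b:\|b\|_1\le B\sqrt D\},\qquad
\Omega(b)=\frac{4M}D\|b\|_1^2+\gamma\|b\|^2 .
\]
Note that $|f_w|\le\|w\|\le2B$ and $|f_b|\le\|b\|_1/\sqrt D\le B$.

\begin{algorithm}[t]
\caption{Calibrated Online Gradient Descent (COGD)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Radius $B$, sizes $D,r,s$, step size $\eta$, penalties $\lambda,\gamma$.
\STATE Draw $\Phi$ and $\chi$, set $w_1=b_1=0$, and insert $z_1$.
\FOR{$t=2,\dots,T$}
\STATE Commit to $\hat f_{t-1}=f_{w_{t-1}+b_{t-1}}$ and receive $z_t$.
\STATE Draw a label $y$ in proportion to its counter, and $\hat x$ uniformly from its buffer.
\STATE With the summary of $y$, let $c=\hat V^{-1}\chi(\hat x)$. Draw $k$ with probability $|c_k|/\|c\|_1$.
\STATE Let $\kappa=\|c\|_1\,\mathrm{sign}(c_k)\,(\bar Z-\hat Z)e_k$. Use $\kappa=0$ instead if $r=0$ or $\|\kappa\|>1$.
\STATE $g_t=\phi'_{y_t,y}\bigl(f_{w_{t-1}}(x_t)-f_{w_{t-1}}(\hat x)\bigr)\,J_t\bigl(\tPhi(\hat x)+\kappa\bigr)$.
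\STATE $w_t=\Pi_{\mathcal W}(w_{t-1}-\eta g_t)$.
\STATE $b_t=\arg\min_{b\in\mathcal B}\ \ip{g_t}b+\Omega(b)+\|b-b_{t-1}\|^2/(2\eta)$.
\STATE Insert $z_t$ into the summary of $y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Cost.}
Algorithm~\ref{alg} evaluates one loss derivative per round, and always $\|g_t\|\le4G$. Suppose $r\le D$. The algorithm stores $O(s)$ inputs, $O(D)$ frequencies and $O((r+1)D)$ scalars. Line 9 is a scaled soft-thresholding whose threshold is found by sorting. We store $n\bar Z$ in place of $\bar Z$ and maintain $\hat V^{-1}$ by rank-one updates. In expectation there are $O(s\log T)$ slot replacements and $O(rs\log T)$ column updates. The expected total time is thus
\[
O\bigl(T(Dd+D\log D+r^2)+sD(d+r)\log T\bigr).
\]

\section{Regret Analysis}
For a comparator $f\in\mathcal H$ and an approximation $\bar f\in\bar{\mathcal H}$ of it, we split the regret as in \cite{aogd}:
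\[
\mathcal R_{f,T}=\underbrace{\sum_{t=2}^T\bigl(L_t(\hat f_{t-1})-L_t(\bar f)\bigr)}_{T_1}
+\underbrace{\sum_{t=2}^T\bigl(L_t(\bar f)-L_t(f)\bigr)}_{T_2}.
\]
The benefit of the moving averages is measured by one number. Call $\Gamma>0$ a \emph{residual bound at level $\lambda$} if every $\phi'_{y,y'}$ can be written on $\mathcal I$ as $\pi+\tau$, where $\pi(u)=\sum_{k\ge0}\pi_ku^k$ and
\begin{equation}\label{eq:res}
\sqrt\lambda\sum_k|\pi_k|(6B)^k\le\Gamma,\qquad |\tau|\le\Gamma,\qquad B\,\mathrm{Lip}(\tau)\le\Gamma .
\end{equation}
Taking $\pi=0$ shows that $\Gamma=G$ is always valid.

Fix $\delta\in(0,1)$, put $\Lambda=\ln(16T^2/\delta)$, and take $D\ge24\Lambda$. For the upper bounds, Assumptions \ref{as:loss} and \ref{as:kernel} hold and we are in one of two regimes:
\begin{itemize}
\item[(I)] $r=0$, $s\ge1$ and $\Gamma=G$.
\item[(II)] Assumption \ref{as:curv} holds, $r\ge24\Lambda$, $s\ge r^3$, $\lambda=24\Lambda/r$, and $\Gamma$ is a residual bound at level $\lambda$.
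\end{itemize}
In both regimes we set
\[
\varepsilon=\Gamma\sqrt{\Lambda/s},\qquad \eta=\frac B{G\sqrt T},\qquad \gamma=\frac\varepsilon B,\qquad
\mathcal E=B\varepsilon+\frac{\Gamma^2r}{\mu s},
\]
where the term containing $r$ is zero in regime (I).

\begin{theorem}\label{th:main}
For every stream, Algorithm~\ref{alg} has the following guarantees.
\begin{itemize}
\item[(a)] If $\delta=1/T$, then for every $f\in\mathcal H$ with $\|f\|\le B$,
\[
\E\,\mathcal R_{f,T}\le C\Bigl(GB\sqrt T+\frac{GBT\Lambda}D+T\mathcal E\Bigr).
\]
\item[(b)] Suppose $f^*$ minimizes $\sum_tL_t$ over all of $\mathcal H$ and $\|f^*\|\le B$. If line 9 is skipped, so that $b_t=0$, then with probability at least $1-\delta$,
\[
\mathcal R_{f^*,T}\le C\Bigl(GB\sqrt{T\ln(4/\delta)}+\frac{GBT\Lambda}D+T\mathcal E\Bigr).
\]
\end{itemize}
\end{theorem}

Part (b) has the same comparator and the same high-probability form as \eqref{eq:old}. Part (a) also covers noisy streams, on which the unconstrained minimizer may have a very large norm or may not exist. Both parts follow by adding the bounds on $T_1$ and $T_2$ in Theorems \ref{th:T1} and \ref{th:T2}.

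\begin{corollary}\label{cor}
Let $\delta=1/T$ and let $T$ be large. The constants below depend only on the loss and on $B$.
\begin{itemize}
\item[(i)] For every loss satisfying Assumption~\ref{as:loss}, expected regret $O(\sqrt T)$ is attained with $D=O(\sqrt T\log T)$, in expected time $\tilde O(dT^{3/2})$.
\item[(ii)] Suppose Assumption~\ref{as:curv} holds and each $\phi'_{y,y'}$ is a power series about $0$ that converges absolutely on $\mathcal I$. Then for every $r\ge24\Lambda$, the sizes $D=r^2$ and $s=r^3$ give
\[
\E\,\mathcal R_{f,T}=O\Bigl(\sqrt T+\frac{T\log T}{m^{2/3}}\Bigr),\qquad m=r^3,
\]
with $O(m)$ stored vectors of $\R^d$ and scalars. In particular, $r=\lceil\Lambda^{1/2}T^{1/4}\rceil$ gives regret $O(\sqrt T)$ with $D=O(\sqrt T\log T)$, $m=O(T^{3/4}\log^{3/2}T)$ and expected time $\tilde O(dT^{3/2})$.
\item[(iii)] Suppose Assumption~\ref{as:curv} holds and each $\phi_{y,y'}$ is real analytic on a neighborhood of $\mathcal I$. Then expected regret $O(\sqrt T)$ is attained with $\tilde O(T^{3/(3+\beta)})$ stored vectors and scalars, where $\beta\in(0,1)$ depends only on the loss and on $B$.
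\end{itemize}
\end{corollary}

\begin{remark}
For every $B$, part (ii) covers the square and exponential losses and part (iii) covers the logistic loss. None of $D,r,s$ depends on the dimension, the domain or the kernel.
\end{remark}

\subsection{Regret in the Approximated Space $\bar{\mathcal H}$}
The iterates are computed from the buffer, so the buffer cannot be treated as a fresh sample \cite{kar}. We need an error bound that holds for all models at once.

Fix a round $t$ and a label $y$ seen before it, with summary distributions $P,\hat P$, and let $\phi=\phi_{y_t,y}$. For $w\in\mathcal W$ and $v\in\R^{2D}$ put
\[
h(x)=\phi'\bigl(f_w(x_t)-f_w(x)\bigr),\qquad q(x)=f_v(x_t)-f_v(x).
\]
Then $P[hq]$ is the derivative, in direction $v$, of the mean loss against label $y$. Let $\bar g_{t,y}(w)$ be the mean of $g_t$ over $\hat x$ and $k$ when $y$ is drawn and $w_{t-1}=w$. Put $\mu_\phi=\mu$ if we are in regime (II) and $\phi$ is not constant, and $\mu_\phi=0$ otherwise.

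\begin{lemma}\label{lem:grad}
Fix $\Phi$. There is an event $\mathcal A$ of probability at least $1-\delta/2$, determined by $\chi$ and the summaries, on which for all $t,y,w,v$ as above,
\[
P[hq]\le\ip{\bar g_{t,y}(w)}v+\frac{\mu_\phi}4P[q^2]+C\varepsilon\|v\|+C\frac{\Gamma^2r}{\mu s}.
\]
\end{lemma}

The gradient error may thus exceed $\varepsilon$, but only in directions where the curvature of the loss pays for it.

\begin{theorem}\label{th:T1}
Fix $\Phi$, $\bar w\in\mathcal W$ and $\bar b\in\mathcal B$, and let $\bar f=f_{\bar w+\bar b}$.
\begin{itemize}
\item[(a)] If $\delta=1/T$, then
$\E\,T_1\le C(GB\sqrt T+T\mathcal E)(1+\|\bar b\|^2/B^2)+4MT\|\bar b\|_1^2/D$.
\item[(b)] If $\bar b=0$ and line 9 is skipped, then $T_1\le C(GB\sqrt{T\ln(4/\delta)}+T\mathcal E)$ with probability at least $1-3\delta/4$.
\end{itemize}
\end{theorem}

\subsection{Approximation Error for Random Features}
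Uniform approximation of the kernel has error of order $D^{-1/2}$. For a smooth loss, the first-order effect of this error can be cancelled, and only its square remains.

\begin{theorem}\label{th:T2}
(a) For every $f$ with $\|f\|\le B$ there are $\bar w\in\mathcal W$ and $\bar b\in\mathcal B$, depending only on $f$ and $\omega_1,\dots,\omega_D$, such that with $\bar f=f_{\bar w+\bar b}$,
\[
\E\|\bar b\|^2\le B^2,\qquad \E\|\bar b\|_1^2\le4B^2\Lambda,\qquad \E\,T_2\le CGB(1+T\Lambda/D).
\]
(b) For $f^*$ as in Theorem~\ref{th:main}(b), with probability at least $1-\delta/4$ there is $\bar w\in\mathcal W$, depending only on the stream and $\Phi$, such that $\bar f=f_{\bar w}$ satisfies $T_2\le96MB^2T\Lambda/D$.
\end{theorem}

\subsection{A Matching Lower Bound}
An \emph{$m$-bit learner} keeps a state in $\{0,1\}^m$ between rounds. It has free access to the round number and to an infinite random string. Its next state is any function of these, the current state and the new example. Its scoring function $\hat f_{t-1}:\mathcal X\to\R$ is any function of the state after round $t-1$, the round number and the random string. It need not lie in $\mathcal H$ or $\bar{\mathcal H}$.

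\begin{theorem}\label{th:lower}
There are absolute constants $c_0,T_0>0$ with the following property. Take the square AUC loss and the Gaussian kernel of any width $\sigma$. For all integers $p,m\ge1$ and $T\ge T_0$, there is $\mathcal X\subset\R^d$ with $|\mathcal X|\le T$, $d=O(pT^{1/(4p)})$ and diameter $O(\sigma\sqrt p)$, such that every $m$-bit learner has
\[
\E\,\mathcal R_{f,T}\ge c_0\bigl(\sqrt T+T/m^{2/3}\bigr)
\]
for some fixed stream and some $f$ with $\|f\|^2\le3\cdot8^p$.
\end{theorem}

With $p=1$, regret $O(\sqrt T)$ needs $\Omega(T^{3/4})$ bits already for $B=5$. Taking $p$ to be a large constant shows that, for any $a>0$, memory $d^{O(1)}T^{3/4-a}$ fails for a suitable constant $B$.

\begin{remark}\label{rem:bits}
On a domain with at most $T$ points, Algorithm~\ref{alg} with the sizes of Corollary~\ref{cor}(ii) can be run as an $O(r^3\log T)$-bit learner (Appendix~\ref{app:cor}). For the square AUC loss and fixed $B\ge5$, the minimax regret with $m$ bits, in the worst case over such domains, is therefore $\sqrt T+T/m^{2/3}$ up to powers of $\log T$.
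\end{remark}

\section{Related Work}
The closest work is \cite{aogd}, from which we take the problem and the idea of pairing a moving average with a random example. The last step of its bound on $T_1$ cancels a Jensen gap against a squared gradient norm for which no lower bound is given. We therefore compare with \eqref{eq:old} as stated and do not use it.

AlQuabeh, Mukhoty and Gu \cite{fpogd} use a stratified buffer. They already exploit smoothness at the unconstrained minimizer and state an approximation term $MT\|w^*\|_1^2\epsilon^2/2$, which still depends on $d$ and on the $\ell_1$ norm. Their bound on $T_1$ assumes an iid stream or independence of model and buffer. Luo, Cheng and Zhang \cite{luo} obtain logarithmic regret for a different, regularized surrogate, and their kernel guarantee assumes an unbounded buffer.

For pointwise least squares, about $\sqrt T$ random features are known to suffice on iid data \cite{rudi} and, in expectation, on arbitrary sequences \cite{rokhlin}. The latter method stores a $D\times D$ matrix. Our Theorem~\ref{th:T2}(a) starts from the unbiased comparator used in \cite{rokhlin} and adds the split into dense and sparse parts. Lemma~\ref{lem:bach} is a version of results in \cite{bach,avron}.

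Correcting a sample by known population averages is the regression estimator of survey sampling \cite{deville}. Kernel control variates appear in \cite{oates}. Hutch++ \cite{hutch} treats a low-rank part exactly and samples the rest, and \cite{giannakis} sketches the covariance of random features in a stream. Our additions are the kernel \eqref{eq:lift}, which serves all future models at once, the error bound of Lemma~\ref{lem:grad}, and the resulting trade-off with its lower bound.

In fixed dimension, Taylor features \cite{jezequel} and geometric coresets \cite{llw} give savings that disappear as $d$ grows. Streaming lower bounds for linear prediction are proved in \cite{dagan,andoni}. Like that of \cite{andoni}, our lower bound is an indexing argument, here designed to apply to arbitrary scoring functions.

\section{Conclusion}
On arbitrary streams, $O(\sqrt T\log T)$ random features suffice for $O(\sqrt T)$ all-pairs regret with smooth convex losses, in any dimension. For the square AUC loss, the dimension-free memory requirement is $T^{3/4}$ up to logarithms, and a buffer calibrated by moving averages attains it.

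Our sublinear memory bounds need curvature and analyticity. For other smooth losses we improve the number of features and the running time, but the buffer remains of order $T$. We do not treat infinite label sets or streams that react to the learner's random bits, and the best exponent for the logistic loss is open. The results are theoretical, and the constants have not been optimized.

\appendix
\section{Auxiliary Results}
We use three published inequalities.
\begin{itemize}
\item \emph{Matrix Chernoff} \cite[Theorem 1.1]{tropp}. Let $X_1,\dots,X_n$ be iid positive semidefinite $k\times k$ matrices with mean $I$ and norm at most $L$. For $0<\theta<1$, $\Pr(\|\frac1n\sum_iX_i-I\|>\theta)\le2k\exp(-\theta^2n/(3L))$.
\item \emph{Matrix Bernstein} \cite[Theorem 1.6]{tropp}. Let $X_i$ be independent centered $k_1\times k_2$ matrices of norm at most $L$, with $\|\sum_i\E X_iX_i^\top\|$ and $\|\sum_i\E X_i^\top X_i\|$ at most $V$. Then $\Pr(\|\sum_iX_i\|\ge a)\le(k_1+k_2)\exp(-\frac{a^2/2}{V+La/3})$.
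\item \emph{Vector contraction} \cite{maurer}. If $F:\R^2\to\R$ is $L$-Lipschitz and $A\subset(\R^2)^n$, then $\E\sup_{a\in A}\sum_i\epsilon_iF(a_i)\le\sqrt2L\,\E\sup_{a\in A}\sum_{i,j}\epsilon_{ij}a_{ij}$, where the $\epsilon$'s are independent uniform signs.
\end{itemize}
Let $Y_1,\dots,Y_n$ be iid positive semidefinite operators of norm at most $L$, supported on a common subspace of dimension at most $T$. Let $\Sigma$ be their mean and $\hat\Sigma$ their average. Matrix Chernoff, applied on that subspace to $(\Sigma+\lambda I)^{-1/2}(Y_i+\lambda I)(\Sigma+\lambda I)^{-1/2}$, gives
\begin{equation}\label{eq:chernoff}
\Pr\Bigl(\|(\Sigma+\lambda I)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda I)^{-1/2}\|>\theta\Bigr)
\le2T\exp\Bigl(-\frac{\theta^2n\lambda}{3(L+\lambda)}\Bigr).
\end{equation}

\begin{lemma}[cf.\ \cite{bach,avron}]\label{lem:bach}
Let $K(x,x')=\ip{\Psi(x)}{\Psi(x')}$ be any kernel as in Assumption~\ref{as:kernel}. Let $\chi$ be its Fourier feature map with $n\ge24\Lambda$ iid frequencies, and put $\lambda=24\Lambda/n$. Let $P$ be a fixed distribution on at most $T$ points. With probability at least $1-2Te^{-\Lambda}$, every $a$ satisfies
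\[
\min_c\ P\bigl[(\ip a\Psi-\ip c\chi)^2\bigr]+\lambda\|c\|^2\le2\lambda\|a\|^2 .
\]
\end{lemma}
\begin{proof}
Let $A$ and $\hat A$ have rows $\sqrt{P(x)}\,\Psi(x)^\top$ and $\sqrt{P(x)}\,\chi(x)^\top$, for $x$ in the support of $P$. The matrix $\hat A\hat A^\top$ is an average of $n$ iid positive semidefinite matrices with trace $1$ and mean $AA^\top$. Apply \eqref{eq:chernoff} with $\theta=1/2$, $L=1$ and $\lambda\le1$. With the stated probability, $\hat A\hat A^\top+\lambda I\succeq\frac12(AA^\top+\lambda I)$. By the ridge regression formula, the minimum equals
\[
\lambda(Aa)^\top(\hat A\hat A^\top+\lambda I)^{-1}Aa\le2\lambda\,a^\top A^\top(AA^\top+\lambda I)^{-1}Aa\le2\lambda\|a\|^2.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:grad}}
If $\phi$ is constant, then $h=0$ and $\bar g_{t,y}=0$, so the inequality holds. Otherwise write $h=h_1+h_2$ according to $\phi'=\pi+\tau$ in \eqref{eq:res}, with $\pi=0$ in regime (I).

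\paragraph{Step 1: sampling error of the remainder.}
Fix $t,y$, and let $\Delta(x)=\Phi(x_t)-\Phi(x)$, which has norm at most $2$. For $w\in\mathcal W$ and $\|v\|\le1$,
\[
h_2q=F\bigl(\ip{w/(2B)}\Delta,\ \ip v\Delta\bigr),\qquad F(a_1,a_2)=\tau(2Ba_1)\,a_2 .
\]
On $[-2,2]^2$ the function $F$ is $5\Gamma$-Lipschitz and bounded by $2\Gamma$. Extend it to $\R^2$ by projecting onto the square. The buffer is an iid sample from $P$, and each of the two linear classes has Rademacher average at most $2/\sqrt s$. Symmetrization and vector contraction give $\E\sup_{w,v}(P-\hat P)[h_2q]\le40\sqrt2\,\Gamma/\sqrt s$. Changing one slot changes the supremum by at most $4\Gamma/s$. By McDiarmid's inequality and homogeneity in $v$, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:rad}
(P-\hat P)[h_2q]\le C\varepsilon\|v\|\qquad\text{for all }w\in\mathcal W,\ v\in\R^{2D}.
\end{equation}
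There are at most $T^2$ pairs $(t,y)$. In regime (I), $h=h_2$ and $\ip{\bar g_{t,y}(w)}v=\hat P[hq]$, so the lemma follows. From now on we are in regime (II).

\paragraph{Step 2: three events for each summary.}
Put $\theta=\sqrt{r/(2s)}\le1/2$, so that $\theta^2\lambda=12\Lambda/s$. Stack the feature maps as $\Xi=(\Psi,\chi,\tPhi)$, so that $\|\Xi(x)\|^2=3$. For $\mathbf a=(a,c,u)$ define
\[
\|\mathbf a\|_P^2=P[\ip{\mathbf a}\Xi^2]+\lambda\|\mathbf a\|^2,
\]
and define $\|\mathbf a\|_{\hat P}$ in the same way. We identify $c$ with $(0,c,0)$ and $u$ with $(0,0,u)$. Let $N=\bar Z-P[\tPhi\chi^\top]$ be the thinning noise. Each of the following events fails with probability at most $2Te^{-\Lambda}$.
\begin{itemize}
\item[(E1)] The conclusion of Lemma~\ref{lem:bach} holds for the kernel \eqref{eq:lift} and $P$.
\item[(E2)] $|(P-\hat P)[\ip{\mathbf a}\Xi\ip{\mathbf a'}\Xi]|\le\theta\|\mathbf a\|_P\|\mathbf a'\|_P$ for all $\mathbf a,\mathbf a'$.
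\item[(E3)] $|u^\top Nc|\le\theta\sqrt\lambda\,\|c\|\,\|u\|_P$ for all $u,c$.
\end{itemize}
Event (E2) is \eqref{eq:chernoff} for $\Xi\otimes\Xi$, with $L=3$ and $n=s$. It implies $\frac12\|\mathbf a\|_P^2\le\|\mathbf a\|_{\hat P}^2\le\frac32\|\mathbf a\|_P^2$.

For (E3), let $x_1',\dots,x_n'$ be the inserted inputs. If $n\le s$, then $N=0$. Otherwise let $S=P[\tPhi\tPhi^\top]+\lambda I$ and condition on $\chi$. Then $S^{-1/2}N=\sum_{i,k}X_{ik}$, where
\[
X_{ik}=\frac1n\Bigl(\frac{\iota_{ik}}{p_i}-1\Bigr)\chi_k(x_i')\,S^{-1/2}\tPhi(x_i')e_k^\top
\]
and the $\iota_{ik}$ are independent Bernoulli$(p_i)$ variables. The factor in parentheses is centered, and both its absolute value and its variance are at most $n/s$. Also $\chi_k^2\le1/r$, $\sum_k\chi_k^2=1$ and $\lambda r\ge1$. Hence $\|X_{ik}\|\le1/s$ and
\[
\sum_{i,k}\E X_{ik}X_{ik}^\top\preceq\frac1sS^{-1/2}P[\tPhi\tPhi^\top]S^{-1/2}\preceq\frac Is,
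\qquad
\sum_{i,k}\E X_{ik}^\top X_{ik}\preceq\frac I{s\lambda r}\preceq\frac Is .
\]
The columns of these matrices lie in a common space of dimension at most $T$, and $2r\le s<T$. Matrix Bernstein at level $\theta\sqrt\lambda\le1$ gives (E3).

The summaries pass through at most $T$ states in total. Let $\mathcal A$ be the event that (E1)--(E3) hold for all of them and \eqref{eq:rad} holds for all $(t,y)$. It fails with probability at most $7T^2e^{-\Lambda}\le\delta/2$. We now work on $\mathcal A$.

\paragraph{Step 3: the correction is never discarded.}
We have $\bar Z-\hat Z=(P-\hat P)[\tPhi\chi^\top]+N$. Moreover, $\|e_k\|_P^2\le1/r+\lambda\le2\lambda$, and $\|u\|_P^2\le2$ for unit $u$. So (E2) and (E3) give $\|(\bar Z-\hat Z)e_k\|\le4\theta\sqrt\lambda$. In line 5, $\|c\|_1\le\sqrt{2r}/\lambda$. Since $s\ge r^3$ and $\Lambda>3$,
\[
\|\kappa\|\le4\theta\sqrt{2r/\lambda}=\sqrt{2r^3/(3\Lambda s)}<1/2 .
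\]
The mean of $\kappa$ over $k$ is therefore $(\bar Z-\hat Z)\hat V^{-1}\chi(\hat x)$. Put $u=J_t^\top v$, so that $q=\ip u\tPhi$, and put $c^{(j)}=\hat V^{-1}\hat P[h_j\chi]$ for $j=1,2$. Averaging over $\hat x$ gives
\begin{equation}\label{eq:err}
P[hq]-\ip{\bar g_{t,y}(w)}v=\sum_{j=1}^2\Bigl\{(P-\hat P)\bigl[(h_j-\ip{c^{(j)}}\chi)\,q\bigr]-u^\top Nc^{(j)}\Bigr\}.
\end{equation}

\paragraph{Step 4: the power series.}
We have $h_1=\ip a\Psi$ with $a=\bigoplus_k\pi_k2^{(k+1)/2}(J_t^\top w)^{\otimes k}$. As $\|J_t^\top w\|\le4B$ and $4\sqrt2\le6$, condition \eqref{eq:res} gives $\lambda\|a\|^2\le2\Gamma^2$. By (E1), some $c^*$ has $\|(a,-c^*,0)\|_P^2\le3\lambda\|a\|^2\le6\Gamma^2$. The ridge solution $c^{(1)}$ minimizes $\|(a,-c,0)\|_{\hat P}$ over $c$. Therefore
\[
\|(a,-c^{(1)},0)\|_P^2\le2\|(a,-c^{(1)},0)\|_{\hat P}^2\le2\|(a,-c^*,0)\|_{\hat P}^2\le18\Gamma^2 .
\]
In particular, $\lambda\|c^{(1)}\|^2\le18\Gamma^2$. By (E2) and (E3), the term $j=1$ in \eqref{eq:err} is at most $2\sqrt{18}\,\theta\Gamma\|u\|_P$.

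\paragraph{Step 5: conclusion.}
By Cauchy--Schwarz, $\|c^{(2)}\|_{\hat P}^2=\hat P[h_2\ip{c^{(2)}}\chi]\le\Gamma\|c^{(2)}\|_{\hat P}$. Hence $\sqrt\lambda\|c^{(2)}\|\le\|c^{(2)}\|_P\le\sqrt2\,\Gamma$. By \eqref{eq:rad}, (E2) and (E3), the term $j=2$ is at most $C\varepsilon\|v\|+2\sqrt2\,\theta\Gamma\|u\|_P$. So \eqref{eq:err} is at most $C\varepsilon\|v\|+12\theta\Gamma\|u\|_P$. Finally, $\|u\|_P\le\sqrt{P[q^2]}+2\sqrt\lambda\|v\|$, $\theta\Gamma\sqrt\lambda=\sqrt{12}\,\varepsilon$, and
\[
12\theta\Gamma\sqrt{P[q^2]}\le\frac\mu4P[q^2]+\frac{72\,\Gamma^2r}{\mu s}.
\]
This proves the lemma.\qed

\section{Proof of Theorem \ref{th:T1}}
The summaries do not depend on the iterates. We may therefore condition on $\chi$ and on their whole trajectory, which determines $\mathcal A$. Assume first that $\mathcal A$ holds. Let $\bar g_t$ be the conditional mean of $g_t$ given the draws of the earlier rounds, and let $v_t=w_{t-1}+b_{t-1}-\bar w-\bar b$.

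\paragraph{Linearization.}
Fix a past example $(x,y)$ and let $\phi=\phi_{y_t,y}$. Let $p$, $p'$ and $\bar p$ be the score differences between $x_t$ and $x$ under $f_{w_{t-1}}$, $f_{b_{t-1}}$ and $\bar f$. Then $p$, $p+p'$ and $\bar p$ lie in $\mathcal I$. Put $q=p+p'-\bar p=f_{v_t}(x_t)-f_{v_t}(x)$. Expanding both losses at $p$,
\[
\phi(p+p')-\phi(\bar p)\le\phi'(p)q+\frac M2p'^2-\frac{\mu_\phi}2(q-p')^2
\le\phi'(p)q-\frac{\mu_\phi}4q^2+Mp'^2 .
\]
The second step uses $(q-p')^2\ge q^2/2-p'^2$ and $\mu_\phi\le M$. Also $p'^2\le4\|b_{t-1}\|_1^2/D$. Average within each label, apply Lemma~\ref{lem:grad}, and average over labels with the probabilities of line 4. The terms in $P[q^2]$ cancel, leaving
\[
L_t(\hat f_{t-1})-L_t(\bar f)\le\ip{\bar g_t}{v_t}+\frac{4M}D\|b_{t-1}\|_1^2+C\varepsilon\|v_t\|+C\frac{\Gamma^2r}{\mu s}.
\]
Now $\|v_t\|\le4B+\|\bar b\|+\|b_{t-1}\|$ and $C\varepsilon\|b_{t-1}\|\le\gamma\|b_{t-1}\|^2+C^2B\varepsilon/4$. Hence
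\begin{equation}\label{eq:lin}
L_t(\hat f_{t-1})-L_t(\bar f)\le\ip{\bar g_t}{v_t}+\Omega(b_{t-1})+C\mathcal E\,(1+\|\bar b\|/B).
\end{equation}

\paragraph{The two updates.}
This is the standard argument for projected and composite gradient steps \cite{duchi}. Line 8 gives
\[
\ip{g_t}{w_{t-1}-\bar w}\le\frac{\|w_{t-1}-\bar w\|^2-\|w_t-\bar w\|^2}{2\eta}+\frac\eta2\|g_t\|^2 .
\]
The objective in line 9 is $(1/\eta)$-strongly convex, so
\[
\ip{g_t}{b_t-\bar b}+\Omega(b_t)-\Omega(\bar b)\le\frac{\|b_{t-1}-\bar b\|^2-\|b_t-\bar b\|^2-\|b_t-b_{t-1}\|^2}{2\eta}.
\]
Add $\ip{g_t}{b_{t-1}-b_t}\le\frac\eta2\|g_t\|^2+\frac1{2\eta}\|b_t-b_{t-1}\|^2$ to these two inequalities and sum over $t$. Using $w_1=b_1=0$, $\Omega\ge0$ and $\|g_t\|\le4G$,
\begin{equation}\label{eq:ogd}
\sum_{t=2}^T\bigl(\ip{g_t}{v_t}+\Omega(b_{t-1})\bigr)\le\frac{4B^2+\|\bar b\|^2}{2\eta}+16\eta G^2T+T\Omega(\bar b).
\end{equation}
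Combining \eqref{eq:lin} and \eqref{eq:ogd} with the values of $\eta$ and $\gamma$,
\[
T_1\le C(GB\sqrt T+T\mathcal E)\Bigl(1+\frac{\|\bar b\|^2}{B^2}\Bigr)+\frac{4MT}D\|\bar b\|_1^2+\sum_{t=2}^T\ip{\bar g_t-g_t}{v_t}.
\]
The last sum is a martingale with mean zero. Off $\mathcal A$ we use $T_1\le12GBT$, which adds at most $6GB$ to the expectation when $\delta=1/T$. This proves (a).

In (b) all terms involving $b$ vanish, and the martingale increments are bounded by $32GB$. By Azuma's inequality, the sum is at most $32GB\sqrt{2T\ln(4/\delta)}$ except with probability $\delta/4$. A union bound with the failure of $\mathcal A$ finishes the proof.\qed

\section{Proof of Theorem \ref{th:T2}}
\paragraph{Part (a).}
The map $x\mapsto(\omega\mapsto\psi_\omega(x))\in L^2(\rho;\R^2)$ is a feature map of $\mathcal G$. So there is $\alpha$ with $f(x)=\E_\omega\ip{\alpha(\omega)}{\psi_\omega(x)}$ and $\E\|\alpha(\omega)\|^2\le B^2$ \cite[Theorem 4.21]{steinwart}. Let $u\in\R^{2D}$ have blocks $u_j=\alpha(\omega_j)/\sqrt D$. Then $\sum_j\E\|u_j\|^2\le B^2$, and $f_u(x)$ has mean $f(x)$ and variance at most $B^2/D$.

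Write $u=u'+u''$, where $u'$ keeps the blocks with $\|u_j\|\le B/\sqrt\Lambda$. Set
\[
\bar w=u'\,\mathbf 1[u'\in\mathcal W],\qquad \bar b=u''\,\mathbf 1[u''\in\mathcal B].
\]
Clearly $\E\|\bar b\|^2\le B^2$. The sum $\sum_j\|u''_j\|$ has independent terms, mean at most $B\sqrt\Lambda$ and variance at most $B^2$. Hence $\E\|\bar b\|_1^2\le\E\|u''\|_1^2\le2B^2(\Lambda+1)\le4B^2\Lambda$.

For every $x$ we have $|f_u(x)-\bar f(x)|\le Y_1+Y_2$, where
\[
Y_1=\|u'\|\,\mathbf 1[u'\notin\mathcal W],\qquad Y_2=D^{-1/2}\|u''\|_1\,\mathbf 1[u''\notin\mathcal B].
\]
The previous bound gives $\E Y_2^2\le4B^2\Lambda/D$. The variable $S=\Lambda\|u'\|^2/B^2$ is a sum of independent $[0,1]$-valued terms and has mean at most $\Lambda$, so $\E e^S\le e^{2\Lambda}$. Since $S\le4\Lambda e^{S-4\Lambda}$ when $S>4\Lambda$, we get $\E Y_1^2\le4B^2e^{-2\Lambda}\le4B^2/T$. Each $Y_i$ is either $0$ or larger than $B$, so $\E Y_i\le\E Y_i^2/B$. With $\zeta=\Lambda/D+1/T$, it follows that
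\[
|\E\bar f(x)-f(x)|\le4B\zeta,\qquad \E(\bar f(x)-f(x))^2\le CB^2\zeta .
\]
Let $p,\bar p\in\mathcal I$ be the score differences of a pair under $f$ and $\bar f$. Since $p$ is deterministic, smoothness gives
\[
\E\phi(\bar p)-\phi(p)\le G|\E\bar p-p|+\tfrac M2\E(\bar p-p)^2\le CGB\zeta .
\]
Averaging over the pairs in each round and summing over rounds proves (a).

\paragraph{Part (b).}
The derivative of $\sum_tL_t$ at $f^*$ is a functional $g\mapsto\sum_i\beta_ig(x_i)$, and it vanishes on $\mathcal H$. Hence
\[
\E_\omega\Bigl\|\sum_i\beta_i\psi_\omega(x_i)\Bigr\|^2=\sum_{i,j}\beta_i\beta_j\mathcal G(x_i,x_j)=0,
\]
so almost surely it vanishes on $\bar{\mathcal H}$ as well. For any $\bar w\in\mathcal W$ and $g=f_{\bar w}-f^*$, smoothness then gives
\[
T_2\le\frac M2\sum_{t=2}^T\frac1{t-1}\sum_{i<t}\bigl(g(x_t)-g(x_i)\bigr)^2\le2MT\,Q[g^2].
\]
Here $Q$ is the law of the point obtained by drawing $t$ uniformly, then $i<t$ uniformly, and then one of $x_t,x_i$ uniformly. Apply Lemma~\ref{lem:bach} to $\mathcal G$, $\Phi$ and $Q$. With probability at least $1-2Te^{-\Lambda}\ge1-\delta/4$, there is $\bar w$ with $\|\bar w\|^2\le2B^2$ and $Q[g^2]\le48B^2\Lambda/D$.\qed

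\section{Proofs of Corollary \ref{cor} and Remark \ref{rem:bits}}\label{app:cor}
For (i), use regime (I) with $D=\lceil24\Lambda\sqrt T\rceil$ and $s=\lceil\Lambda T\rceil$.

For (ii), take $\tau=0$ in \eqref{eq:res}. Then $\Gamma=O(\sqrt{\Lambda/r})$, so $\mathcal E=O(\Lambda/\sqrt{rs}+\Lambda/s)=O(\Lambda/r^2)$, and also $\Lambda/D=\Lambda/r^2$. In both parts, the time and space bounds follow from Section 3.

For (iii), Bernstein's theorem \cite[Theorem 8.2]{trefethen} says that a function analytic near a compact interval has uniform polynomial approximations of degree $n$ with error $O(\varrho^{-n})$, for some $\varrho>1$. Apply it to $\phi''$ and integrate. This gives polynomials $\pi$ of degree $n$ for which $\tau=\phi'-\pi$ and $\tau'$ are $O(\varrho^{-n})$ on $\mathcal I$. The polynomials $u\mapsto\pi(6Bu)$ are uniformly bounded on $[-1,1]$, so their Chebyshev coefficients are $O(1)$. The absolute values of the coefficients of the $k$-th Chebyshev polynomial sum to at most $3^k$. Thus $\sum_k|\pi_k|(6B)^k=O(3^n)$, and we may take $\Gamma=O(3^n\sqrt\lambda+\varrho^{-n})$.

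Choosing $(3\varrho)^n\asymp\lambda^{-1/2}$ gives $\Gamma=O(\lambda^{\beta/2})$ with $\beta=\ln\varrho/\ln(3\varrho)$. With $s=r^3$ we get $\mathcal E=O(\Lambda r^{-(3+\beta)/2})$. Take $r=\lceil(\Lambda^2T)^{1/(3+\beta)}\rceil$ and $D=\lceil24\Lambda\sqrt T\rceil$. The regret is then $O(\sqrt T)$, and $s+rD=\tilde O(T^{3/(3+\beta)})$.

For Remark~\ref{rem:bits} we may assume $r\le T$. The frequencies are read from the free random string. Each buffered input takes $O(\log T)$ bits, and $\hat Z,\hat V$ are recomputed from the buffer. Store the entries of $\bar Z,w,b$ to precision $T^{-A}$, for a large constant $A$. Round toward zero, so that $w$ and $b$ stay feasible. All dimensions and norms involved, including $\|c\|_1$ and $1/\eta$, are polynomial in $T$. Hence each entry takes $O(\log T)$ bits, and $\bar Z$ and $\kappa$ differ from their exact values by $T^{O(1)-A}$. By Step 3, the correction is still never discarded on $\mathcal A$. Lemma~\ref{lem:grad} is uniform in $w$, so it applies to the rounded iterates. Each one-round inequality in the proof of Theorem~\ref{th:T1} therefore changes by $T^{O(1)-A}$, and the regret bound changes by $O(1)$. If $m$ is too small to allow $r\ge24\Lambda$, then $m=O(\log^4T)$, and the zero scorer already attains the claimed rate up to powers of $\log T$.\qed

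\section{Proof of Theorem \ref{th:lower}}
The stream first encodes a table of signs in its negative examples. The positive examples then select one row, and the best scores on that row depend on its signs.

\paragraph{The domain.}
Let $U=\min\{\lceil(6m)^{1/3}\rceil,\lceil(8T)^{1/4}\rceil\}$, and choose $T_0$ so that $4U^3\le T$. The points of $\mathcal X$ are the triples $(u,j,\varsigma)\in[U]\times[U^2]\times\{\pm1\}$. Write $u$ with $p$ digits and $j$ with $2p$ digits in base $\lceil U^{1/p}\rceil$. Together with $\varsigma$, this gives $3p+1$ attributes. Encode each attribute by a one-hot vector scaled by $\sigma\sqrt{\ln2}$. The size, dimension and diameter of $\mathcal X$ are as claimed, and
\[
\mathcal G(x,x')=e^{-\|x-x'\|^2/(2\sigma^2)}=2^{-(3p+1)}\prod_{l=1}^{3p+1}\bigl(1+\mathbf 1[x,x'\text{ agree in attribute }l]\bigr).
\]
Expanding the product writes $2^{3p+1}\mathcal G$ as a sum of positive semidefinite kernels. Two of them are $\mathbf 1[u=u']$ and $\mathbf 1[x=x']$. Consequently, for a row $R=\{u=u^*\}$ and any $v:\mathcal X\to\R$,
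\begin{equation}\label{eq:norm}
\|\mathbf 1_R+v\|_{\mathcal H}^2\le2^{3p+1}\Bigl(1+\sum_xv(x)^2\Bigr).
\end{equation}

\paragraph{The stream.}
Draw independent uniform signs $\xi_{uj}$ and, independently, a uniform $u^*\in[U]$. Let $R$ be row $u^*$ and write $\zeta_j=\xi_{u^*j}$. Define distributions $P,Q$ according to the value of $U$.
\begin{itemize}
\item \emph{Case 1: $U^3\ge6m$.} Let $P$ be uniform on the $U^3$ points $(u,j,\xi_{uj})$, and let $Q$ be uniform on $R$.
\item \emph{Case 2: otherwise, so that $U^4\ge8T$.} Let $P$ be uniform on $R$, and let $Q(u^*,j,\varsigma)=(1-\varsigma\zeta_j/U)/(2U^2)$.
\end{itemize}
Let $n=2U^3\lfloor T/(4U^3)\rfloor\in[T/4,T/2]$. The first $n$ examples are negative, in lexicographic order, with empirical distribution exactly $P$. The others are positive and iid from $Q$. All losses up to round $n$ are zero. For $t>n$, the mean of $L_t(f)$ over $x_t$ is $\frac n{t-1}F(f)$, where
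\[
F(f)=\E_{x^+\sim Q,\ x^-\sim P}\bigl(1-f(x^+)+f(x^-)\bigr)^2 .
\]
Write an arbitrary scorer as $f=\mathbf 1_R+v$, and put $v_j=\frac12(v(u^*,j,1)-v(u^*,j,-1))$. Since $x^+\in R$, the expression being squared is $\mathbf 1_R(x^-)+v(x^-)-v(x^+)$. In Case 1, $P(R)=1/U$ and $P[v\mid R]-Q[v]=U^{-2}\sum_j\zeta_jv_j$. In Case 2, $P(R)=1$ and $P[v]-Q[v]=U^{-3}\sum_j\zeta_jv_j$. So in both cases
\begin{equation}\label{eq:F}
F(f)=P(R)+\frac2{U^3}\sum_j\zeta_jv_j+\E\bigl(v(x^-)-v(x^+)\bigr)^2 .
\end{equation}

\paragraph{The comparator.}
Let $v(u^*,j,\varsigma)=-\varsigma\zeta_j/(2U)$, and let $v=0$ off $R$. Then $\sum_xv(x)^2=1/2$, so \eqref{eq:norm} gives $\|f\|^2\le3\cdot8^p$. The linear term in \eqref{eq:F} equals $-1/U^2$. One of $P,Q$ is uniform on $R$, and $v$ has mean zero under it. The last term therefore equals $P[v^2]+Q[v^2]\le1/(2U^2)$. Thus
\begin{equation}\label{eq:comp}
F(f)\le P(R)-\frac1{2U^2}.
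\end{equation}

\paragraph{The learner.}
Fix $t>n$. Let $\mathcal S$ consist of the random string, the state after round $n$, the index $u^*$, and $x_{n+1},\dots,x_{t-1}$. It determines $\hat f_{t-1}$. Put $\beta_j=\E[\zeta_j\mid\mathcal S]$. We claim that
\begin{equation}\label{eq:info}
U^{-2}\sum_j\E\beta_j^2\le1/4 .
\end{equation}
We use two facts about mutual information $\mathsf I$, measured in nats. By Pinsker's inequality, $\E(\E[\xi\mid W])^2\le2\,\mathsf I(\xi;W)$ for a uniform sign $\xi$ and any $W$. For independent signs, $\sum_i\mathsf I(\xi_i;W)\le\mathsf I((\xi_i)_i;W)$.

In Case 1, let $W$ be the random string together with the state after round $n$. Its mutual information with the table is at most $m\ln2$. The remaining components of $\mathcal S$ are independent of the table and $W$ jointly, and $u^*$ is uniform. So the left side of \eqref{eq:info} equals
\[
U^{-3}\sum_{u,j}\E\bigl(\E[\xi_{uj}\mid W]\bigr)^2\le\frac{2m\ln2}{U^3}<\frac14 .
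\]
In Case 2, only the positive examples depend on $\zeta$. They are iid given $\zeta$ and $u^*$, so $\mathsf I(\zeta;\mathcal S)\le T\,\E\,\mathrm{KL}(Q\,\|\,\mathrm{Unif}(R))\le T/U^2$. The last step bounds KL by the $\chi^2$ divergence. The left side of \eqref{eq:info} is then at most $2T/U^4\le1/4$. This proves the claim.

Now apply \eqref{eq:F} to $\hat f_{t-1}$. The points $x^+,x^-$ are independent and one of them is uniform on $R$. So the last term is at least the variance of $v$ on $R$, which is at least $U^{-2}\sum_jv_j^2$. Conditioning on $\mathcal S$ and minimizing over each $v_j$,
\[
\E F(\hat f_{t-1})\ge P(R)+\frac1{U^2}\sum_j\E\Bigl[\frac2U\beta_jv_j+v_j^2\Bigr]
\ge P(R)-\frac1{U^4}\sum_j\E\beta_j^2\ge P(R)-\frac1{4U^2}.
\]

\paragraph{Conclusion.}
Subtract \eqref{eq:comp} and sum over $t>n$:
\[
\E\,\mathcal R_{f,T}\ge\frac1{4U^2}\sum_{t=n+1}^T\frac n{t-1}\ge\frac{n(T-n)}{4U^2T}\ge\frac{3T}{64U^2}.
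\]
Since $U\le2\min\{(6m)^{1/3},(8T)^{1/4}\}$, this is at least $c_0(\sqrt T+T/m^{2/3})$. The stream and the comparator were drawn independently of the learner's random string, so some fixed realization of them attains the bound.\qed

\end{document}
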